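# The Nested Event Tree Model: Explicit Convergence Bounds and an Approximability Dichotomy

Claude

*Autonomous unpublished manuscript*

This paper bounds the effort needed to solve the nested event tree optimization model of Lunday, Sherali, and Glickman (2010), whose branch-and-bound algorithms were shown to converge, but without a rate. We assume rational data and, as they do, that the zero allocation is feasible. We design a branch-and-bound algorithm that attains at most $1+\epsilon$ times the optimal risk with fewer than $2(20/\sqrt\epsilon)^{|K|}$ nodes, where $|K|$ is the number of event probabilities, whatever the numerical data. Optional linear side constraints on the probabilities hold within a tolerance $\epsilon$, and all other constraints hold exactly. For the model without side constraints, we then classify all 32 ways of bounding some of its five dimensions by constants. Eight classes admit a fully polynomial-time approximation scheme. In the other 24, approximation within a factor $2^{L^{1-\alpha}}$ is NP-hard for every fixed $\alpha\in(0,1)$. Here, the input size $L$ includes the logarithmic ranges of the probabilities and losses. We also show that the original algorithm, without range reduction, needs exponentially many nodes on one of the tractable classes.

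*Key words:* event trees; branch and bound; global optimization; approximation schemes; computational complexity

## 1. Introduction

An agency that plans against terrorist attacks must divide limited resources among weakening the adversary, deterring attacks, hardening targets, and mitigating losses. These measures interact, because the expected loss from a scenario is the product of several probabilities and a cost. The *nested event tree optimization* (NETO) model of Lunday et al. (2010) captures this interaction with three tiers of logit probabilities and exponentially decaying losses. It is a nonconvex program.

The main result for this model, Proposition 1 of Lunday et al., concerns their branch-and-bound Algorithm A1. It states that the algorithm either stops at an optimum or generates infinite branches whose accumulation points are optimal. Its corollary asserts finite termination for a positive tolerance. Neither statement bounds the work. Here we replace convergence in the limit by explicit bounds, and we determine which dimensions of the model can grow while the work stays polynomial.

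The closest other studies are those of Sherali et al. (2008, 2011), who establish global convergence for related event tree and decision tree models. We know of no earlier complexity analysis of NETO. For separable S-shaped objectives, Ağralı and Geunes (2009) give an approximation algorithm under one budget. Udell and Boyd (2014) prove NP-hardness for sums of sigmoids and give a branch-and-bound method that is exponential in the worst case. The NETO objective, however, is not separable. Mittal and Schulz (2013) obtain a fully polynomial-time approximation scheme (FPTAS) for a class of functions of a fixed number of linear forms. This is close to the case of a fixed event tree, whereas the rank is unbounded in our other maximal tractable classes. Bienstock and Muñoz (2018) approximate polynomial programs of bounded treewidth, with additive errors in both the objective and the constraints. Recently, Pham and Mai (2026) obtained an additive scheme for nested logit estimation by branching only on a fixed number of nonconvex parameters.

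Several of our tools are established. Piecewise linear approximation of $\ln(1+e^u)$ on the whole line is used by Hsiung et al. (2008), and square-root bounds on the number of pieces for convex functions are classical (Rote 1992). We also use range reduction (Ryoo and Sahinidis 1996) and rounded dynamic programming (Ibarra and Kim 1975). One reduction adapts the clique argument for constrained bipartite vertex cover (Kuo and Fuchs 1987), and our example for Algorithm A1 is in the spirit of Jeroslow (1974).

We make three contributions. First, we give an algorithm for the general model whose node count is bounded independently of the costs, supplies, losses, logit slopes, and lower probability bounds (Proposition 1). Side constraints are met within a tolerance, which is unavoidable for rational output. Second, we give a polynomial scheme for instances with boundedly many resource types and bounded treewidth (Proposition 2), a class on which the basic Algorithm A1 is exponential (Proposition 3). Third, we prove matching hardness results (Proposition 4), which complete the classification for the model without side constraints (Corollary 3).

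We state the model in §2 and develop the algorithms in §3. The lower bounds and the classification follow in §4, and §5 discusses limitations and open questions.

## 2. Model Formulation

We write the model of Lunday et al. in compact notation, with $\sigma(u)=1/(1+e^{-u})$.

**Sets**

- $I,N,J$: capabilities, targets, and outcomes. The subsets $I_n\subseteq I$ and $J_n\subseteq J$ apply to target $n$.
- $S,R$: countermeasure resources and consequence-related resources.
- $T=\{(i,n,j): n\in N,\ i\in I_n,\ j\in J_n\}$: scenarios.
- $K$: events, namely all $i$, $(i,n)$, and $(i,n,j)$ in the tree. Their probabilities are of types $p^M$, $p^A$, and $p^O$, respectively.
- $K(t)$: the three events of scenario $t$.
- $K_n$: the events $(i,n)$ and $(i,n,j)$ at target $n$.

**Principal Decision Variables**

- $x$: one *block* of countermeasure amounts for each $i\in I$ and each $n\in N$, with at most $|S|$ variables per block.
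- $y$: one block of $|R|$ consequence-related amounts for each $j\in J$.

**Intermediate Variables and Parameters**

- $p_k(x)=\sigma(u_k(x))$, where $u_k(x)=u_k^0-a_k^\top x$. The vector $a_k\ge0$ is supported on block $i$ if $k=i$, and on block $n$ if $k\in K_n$.
- $\bar p_k=\sigma(u_k^0)$: the baseline probability of event $k$. We put $\mu=\sum_{k\in K}\bar p_k$.
- $w_te^{-v_t(y)}$: the loss in scenario $t=(i,n,j)$. Here $w_t>0$, and $v_t$ is a linear form in block $j$ with nonnegative coefficients.
- $\xi_s,\psi_r,c,B\ge0$: the supplies, the vector of unit costs, and the budget.

Problem NETO is

$$\min\ \mathrm{Risk}(x,y)=\sum_{t\in T}f_t(x,y),\qquad f_t(x,y)=w_te^{-v_t(y)}\prod_{k\in K(t)}p_k(x), \tag{1}$$

subject to

$$\sum_i x_{si}+\sum_n x_{sn}\le\xi_s\ \ \forall s,\qquad \sum_j y_{rj}\le\psi_r\ \ \forall r,\qquad c^\top(x,y)\le B, \tag{2}$$

$$u_k(x)\ge\underline u_k\ \ \forall k,\qquad (x,y)\ge0, \tag{3}$$

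$$Dp(x)\le d. \tag{4}$$

Constraints (2) limit resources and spending, (3) imposes the lower probability bounds, and (4) contains the optional side constraints. Following Lunday et al., we assume that the zero allocation is feasible, so their upper probability bounds are redundant. All data in (1)–(4) are rational. Let $Z$ be the polytope defined by (2) and (3), and let $\nu>0$ be the optimal value.

Let $\Lambda$ be the least positive integer that bounds every $|u_k^0|$, every $|\underline u_k|$, and every $v_t$ on $Z$. The *size* $L$ of an instance is its binary encoding length plus $\Lambda$. This convention reflects the original formulation, which uses positive lower bounds on each $p_k$, each $1-p_k$, and each loss (Lunday et al., Equations (8)–(10) and (23)). Up to a constant factor, $\Lambda$ is at most the number of bits needed to write such bounds and the $w_t$ as fractions.

For rational $\epsilon\in(0,1]$, an *$\epsilon$-solution* is a rational point $(x,y)\in Z$ such that

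$$\mathrm{Risk}(x,y)\le(1+\epsilon)\nu,\qquad D_hp(x)\le d_h+\epsilon\|D_h\|_1\ \text{ for every row }h. \tag{5}$$

An $\epsilon$-solution is exactly feasible if (4) is absent. The same holds if $D\ge0$, because $p(x)\le p(0)$. An FPTAS computes an $\epsilon$-solution in time polynomial in $L$ and $1/\epsilon$.

**REMARK 1.** The tolerance on (4) cannot be removed. Take two targets with $p_1=\sigma(-x_1)$ and $p_2=\sigma(-x_2)$, risk $p_1+p_2$, ample resources, and the side constraint $2p_2-p_1=1/2$. Suppose that $x=(a/q,b/q)$ is feasible, with integers $a,b\ge0$ and $q\ge1$. Because $e^{1/q}$ is transcendental, the equation $2/(1+\theta^b)-1/(1+\theta^a)=1/2$ holds identically in $\theta$. Letting $\theta\to\infty$ forces $a=b=0$. Thus the only feasible rational $x$ has risk 1, whereas $(p_1,p_2)=(1/4,3/8)$ has risk $5/8$.

## 3. Algorithmic Development

We present a branch-and-bound algorithm for all instances, followed by a dynamic program for structured ones. We use the standard facts that rational linear programs can be solved exactly in polynomial time, and that exponentials and logarithms can be approximated in polynomial time on the ranges considered.

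### 3.1. Algorithm B1: Branching at Fixed Breakpoints

The logarithm of $f_t$ is an affine function plus three terms $\ln\sigma(u_k)$. The function $\ln\sigma$ is concave, and its curvature decays exponentially in both directions. One short list of branching values therefore serves every instance.

**3.1.1. Breakpoints.** Define

$$\gamma=\epsilon/16,\qquad G=\lceil\sqrt{2/\gamma}\,\rceil,\qquad b_l=\sum_{l'=l}^{G-1}\frac2{l'}\quad(l=1,\dots,G).$$

The numbers $\pm b_l$ are the *breakpoints*; note that $b_G=0$. A compact interval is *fine* if its interior contains no breakpoint. The *chord* of a function on an interval is its affine interpolant at the endpoints, taken to be constant if the interval is a point.

**LEMMA 1.** *(a) On a fine interval, both $\ln\sigma$ and $\sigma$ differ from their chords by at most $\gamma$.*

*(b) At most $m_k\equiv\lfloor19\sqrt{\bar p_k/\epsilon}\rfloor$ breakpoints are smaller than $u_k^0$.*

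**PROOF.** Comparison with integrals gives
$$2\ln\frac Gl\le b_l\le2\ln\frac{G-1/2}{l-1/2},$$
and hence
$$\left(\frac l{2G}\right)^2\le e^{-b_l}\le\left(\frac lG\right)^2. \tag{6}$$

For (a), note that $|\sigma''(u)|\le|(\ln\sigma)''(u)|=\sigma(u)(1-\sigma(u))\le e^{-|u|}$. The interval $[b_{l+1},b_l]$ has length $2/l$. On any subinterval of it or of its mirror image, the interpolation error is therefore at most
$$\frac18\cdot\frac4{l^2}\cdot\frac{(l+1)^2}{G^2}\le\frac2{G^2}\le\gamma.$$
For $u\ge b_1$, both $-\ln\sigma(u)$ and $1-\sigma(u)$ lie in $[0,G^{-2}]$. For $u\le-b_1$, so do $u-\ln\sigma(u)$ and $\sigma(u)$. The chords of these four functions lie in the same range. Changing the sign of a function or adding an affine function does not alter its absolute chord error, so (a) follows.

For (b), suppose first that $u_k^0>0$. Then $\bar p_k>1/2$, and the total number of breakpoints is less than $2G\le2G\sqrt{2\bar p_k}$. If $u_k^0\le0$, only breakpoints $-b_l$ can count, and $e^{u_k^0}\le2\bar p_k$. By (6), $-b_l<u_k^0$ then implies $l<2G\sqrt{2\bar p_k}$. Finally, $2\sqrt2\,G\le2\sqrt2(\sqrt{32}+1)/\sqrt\epsilon<19/\sqrt\epsilon$. $\square$

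**3.1.2. Linear Outer Approximation.** A node is a polytope $Q\subseteq Z$. For each $k$, we compute the range $U_k$ of $u_k$ over $Q$ by solving two linear programs. At each endpoint of $U_k$, we approximate $\ln\sigma$ and $\sigma$ from below by rationals, with error at most $\gamma$. Let $\lambda_k$ and $\pi_k$ be the respective affine interpolants of these rationals.

By concavity, $\lambda_k\le\ln\sigma$ on $U_k$. If $U_k$ is fine, Lemma 1 also gives

$$\lambda_k\ge\ln\sigma-2\gamma\quad\text{and}\quad|\pi_k-\sigma|\le2\gamma\quad\text{on }U_k. \tag{7}$$

Put $z_t=\sum_{k\in K(t)}\lambda_k(u_k(x))-v_t(y)$. Because $\lambda_k\ge-\Lambda-\ln2-\gamma\ge-2\Lambda$ on $U_k$, we have $z_t\in[-7\Lambda,0]$ on $Q$. For each $\zeta\in\{0,-\gamma,\dots,-\lceil7\Lambda/\gamma\rceil\gamma\}$, choose a rational $E_\zeta\in[e^{\zeta-\gamma},e^\zeta]$. The relaxation has variables $(x,y,F,p')$:

$$\begin{aligned}\mathrm{LP}(Q):\quad\min\ &\sum_tw_tF_t\\ \text{subject to }\ &(x,y)\in Q,\quad Dp'\le d,\quad0\le p'\le1,\\ &F_t\ge E_\zeta(1+z_t-\zeta)\quad\forall t,\zeta,\\ &|p_k'-\pi_k(u_k(x))|\le2\gamma\quad\text{whenever }U_k\text{ is fine.}\end{aligned}$$

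Let $LB(Q)$ be its optimal value, or $+\infty$ if it is infeasible.

**LEMMA 2.** *(a) If $(x,y)\in Q$ satisfies (4), then $LB(Q)\le\mathrm{Risk}(x,y)$.*

*(b) If every $U_k$ is fine, then any optimal solution of $\mathrm{LP}(Q)$ satisfies $\mathrm{Risk}(x,y)\le(1+\epsilon)LB(Q)$ and the row inequalities in (5).*

**PROOF.** For (a), set $p'=p(x)$ and $F_t=e^{z_t}$. This is feasible by (7) and the inequality $e^z\ge\max\{0,e^\zeta(1+z-\zeta)\}$. Moreover, $w_te^{z_t}\le f_t(x,y)$.

For (b), choose a grid value with $\zeta\le z_t<\zeta+\gamma$. Then $F_t\ge E_\zeta\ge e^{z_t-2\gamma}$. By (7),
$$f_t(x,y)\le w_te^{z_t+6\gamma}\le e^{8\gamma}w_tF_t,$$
and $e^{8\gamma}=e^{\epsilon/2}\le1+\epsilon$. Also, $|p_k(x)-p_k'|\le4\gamma\le\epsilon$ for all $k$, while $Dp'\le d$. $\square$

**3.1.3. Branch-and-Bound Algorithm B1.**

**Step 0. Initialization.** Make $Z$ the only active node, and solve $\mathrm{LP}(Z)$.

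**Step 1. Node Selection and Termination Check.** Select an active node $Q$ with the least $LB(Q)$. If all its intervals $U_k$ are fine, stop and return the $(x,y)$-part of a rational optimal solution of $\mathrm{LP}(Q)$.

**Step 2. Branching Step.** Choose any $k$ and any breakpoint $b$ in the interior of $U_k$. Replace $Q$ by $Q\cap\{u_k\le b\}$ and $Q\cap\{u_k\ge b\}$.

**Step 3. Bounding Step.** Compute the ranges and solve the relaxation at both new nodes. Discard a node if its relaxation is infeasible, and return to Step 1.

Let $\rho_n\le|S|$ be the rank of $\{a_k:k\in K_n\}$, and define

$$\Pi=\prod_{i\in I}(1+m_i)\ \prod_{n\in N}\min\Big\{\prod_{k\in K_n}(1+m_k),\ \Big(1+\sum_{k\in K_n}m_k\Big)^{\rho_n}\Big\}. \tag{8}$$

**PROPOSITION 1.** *For every instance of §2, Algorithm B1 returns an $\epsilon$-solution after creating at most $2\Pi-1$ nodes. The time per node is polynomial in $L$ and $1/\epsilon$, and*

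$$\Pi\le\min\left\{(20/\sqrt\epsilon)^{|K|},\ 2^{361\mu/\epsilon}\right\}. \tag{9}$$

**PROOF.** By Lemma 2(a), some active node always contains an optimal allocation, and the selected node has $LB(Q)\le\nu$. By Lemma 2(b), the returned point is an $\epsilon$-solution.

There are finitely many hyperplanes $\{u_k=b\}$, and none is used twice along a path. Hence the tree is finite. Let $\mathcal H$ be the set of hyperplanes used anywhere in it.

At each branching, the parent has points strictly on both sides of the hyperplane. It follows that every node has the same affine hull as $Z$, and that no member of $\mathcal H$ contains this affine hull. We can therefore choose in each leaf, including each discarded one, a point that lies on no member of $\mathcal H$. Points chosen in different leaves lie on opposite sides of the hyperplane used at their last common ancestor. Thus the number of leaves is at most the number of strict sign patterns with respect to $\mathcal H$.

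A breakpoint used for event $k$ is smaller than $\max U_k\le u_k^0$. By Lemma 1(b), this event contributes at most $m_k$ parallel hyperplanes, and so at most $1+m_k$ patterns. The hyperplanes for target $n$ number $H_n\le\sum_{k\in K_n}m_k$, and their normals span a space of dimension at most $\rho_n$. They form at most
$$\sum_{l=0}^{\rho_n}\binom{H_n}l\le(1+H_n)^{\rho_n}$$
open regions (Buck 1943). Multiplying over capabilities and targets gives at most $\Pi$ leaves, and hence at most $2\Pi-1$ nodes.

Each node is described by (2), (3), and at most $2G|K|$ branching inequalities, whose breakpoints have encoding length polynomial in $G$. Hence all linear programs have size polynomial in $L$ and $1/\epsilon$. Node selection can be done with a heap in $O(\log\Pi+1)$ comparisons.

Finally, (9) follows from $1+m_k\le20/\sqrt\epsilon$ and $1+m_k\le2^{m_k^2}\le2^{361\bar p_k/\epsilon}$. $\square$

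**COROLLARY 1.** *(a) As $\epsilon\to0$, every accumulation point of the returned allocations solves problem NETO.*

*(b) Algorithm B1 is an FPTAS if $|I|,|N|,|J|$ are bounded, or if $|I|,|N|,|S|$ are bounded, with any number of side constraints.*

*(c) If $\mu$ is bounded, it runs in time $2^{O(1/\epsilon)}L^{O(1)}$, with all five dimensions unrestricted.*

**PROOF.** Part (a) follows from (5), continuity, and the closedness of $Z$. In the first case of (b), $|K|$ is bounded. In the second, (8) gives $\Pi\le(20|K|/\sqrt\epsilon)^{|I|+|N||S|}$. Part (c) follows from (9). $\square$

### 3.2. Algorithm B2: Dynamic Programming

Corollary 1(b) requires the numbers of targets and capabilities to be bounded. We now allow them to grow.

Designate some rows of (4) as *linking* and the rest as *local*, after discarding any zero rows. The *interaction graph* has the $\beta=|I|+|N|+|J|$ blocks as its vertices. Two blocks are adjacent if they belong to a common scenario, or if probabilities that depend on them occur in a common local row.

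Let $\bar s=\max\{|S|,|R|,1\}$ and $H=\lceil56\bar s\Lambda/\epsilon\rceil$. For each scalar variable $e$, let $X_e$ be its maximum over $Z$.

**Step 1. Options.** For each block, list the vectors with coordinates in $\{0,X_e/H,2X_e/H,\dots,X_e\}$ that satisfy the bounds (3) of that block. Call these vectors *options*. A *selection* assigns an option to every block.

**Step 2. Rounding.** For each option, compute rationals $\tilde p_k$ within $\epsilon/8$ of its probabilities. For each scenario and each choice of options for its three blocks, compute a rational $\tilde f_t\in[f_t,e^{\epsilon/4}f_t]$.

**Step 3. Optimization.** Minimize $\sum_t\tilde f_t$ over the selections that pass the following tests.

1. For each row of (2) with right-hand side $C>0$, an option that consumes $a$ units has *load* $\lceil\beta Ha/C\rceil$. The total load must be at most $\beta H$.
2. Each local row must satisfy $D_h\tilde p\le d_h+\epsilon\|D_h\|_1/4$.
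3. Each linking row must satisfy the same inequality after the contribution of each block is rounded down to a multiple of $\epsilon\|D_h\|_1/(4\beta)$.

**PROPOSITION 2.** *Algorithm B2 returns an $\epsilon$-solution. It can be implemented as an FPTAS if $|S|$, $|R|$, the number of linking rows, and the treewidth of the interaction graph are bounded.*

**PROOF.** We first construct a good selection. The polytope $Z$ is closed under decreasing coordinates toward zero, so it contains the point whose coordinate $e$ is $X_e$ and whose other coordinates vanish. Consequently, $a_{ke}X_e\le2\Lambda$, and $X_e$ times the coefficient of $e$ in any $v_t$ is at most $\Lambda$.

Multiply an optimal allocation by $1-1/H$ and round it down to the grid. The result lies in $Z$, so it is a selection. Each coordinate decreases by at most $2X_e/H$. Hence each $u_k$ increases by at most $4\bar s\Lambda/H\le\epsilon/14$, and each $v_t$ decreases by at most $\epsilon/28$. Because $0<(\ln\sigma)'<1$, the risk of this selection is at most
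$$e^{3\epsilon/14+\epsilon/28}\nu=e^{\epsilon/4}\nu.$$
Its total load in each row is at most $\beta H(1-1/H)+\beta=\beta H$, so it passes test 1. Because $\sigma'\le1/4$, its values $\tilde p_k$ differ from the optimal probabilities by at most $\epsilon/56+\epsilon/8<\epsilon/4$. It therefore passes tests 2 and 3. The output of Step 3 thus has risk at most $e^{\epsilon/2}\nu\le(1+\epsilon)\nu$.

Next, we check that the output satisfies the constraints. Test 1 implies each row of (2) with a positive right-hand side. In a row with right-hand side zero, every variable with a positive coefficient has $X_e=0$. The bounds (3) hold by Step 1. Tests 2 and 3 imply
$$D_hp\le d_h+\left(\tfrac14+\tfrac14+\tfrac18\right)\epsilon\|D_h\|_1,$$
which gives (5).

It remains to implement Step 3. For fixed treewidth $\tau$, a tree decomposition of width at most $\tau$ can be found in linear time (Bodlaender 1996). We may take it to be rooted and binary, with $O(\beta)$ bags. The blocks of a scenario or of a local row form a clique, so they lie in a common bag. Assign each scenario, each local row, and each block to exactly one bag that contains it.

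Keep one integer counter for each load total and each rounded linking total. A load counter need only take the values $0,\dots,\beta H$. A linking counter takes $O(\beta/\epsilon)$ values, because $|\tilde p_k|\le2$.

A state consists of a bag, options for its blocks, and a vector of counters. Consider the choices of options for all blocks in the subtree of that bag such that:

- they agree with the options of the state;
- they pass the local rows assigned within the subtree; and
- the blocks assigned within the subtree produce the stated counters.

The value of the state is the least sum, over these choices, of the $\tilde f_t$ assigned within the subtree.

A block that occurs both inside and outside a child's subtree belongs to the bags of both child and parent. Hence the value of a state is found by enumerating the states of its at most two children that agree with it on shared blocks, checking the local rows at the bag, and adding the counters and costs assigned there. Each bag has at most $(H+1)^{\bar s(\tau+1)}$ combinations of options, and the number of counters is bounded. The computation is therefore polynomial in $L$ and $1/\epsilon$. The best root state that passes tests 1 and 3 solves Step 3. $\square$

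**COROLLARY 2.** *Without side constraints, problem NETO has an FPTAS if $|I|,|J|,|S|,|R|$ are bounded, or if $|N|,|J|,|S|,|R|$ are bounded.*

**PROOF.** In the first case, the bags $I\cup J\cup\{n\}$, $n\in N$, arranged along a path, form a decomposition of width $|I|+|J|$. In the second, exchange $I$ and $N$. $\square$

## 4. Worst-Case Evaluation

We first show that Algorithm A1 does not achieve the guarantee of Corollary 2. We then show that, unless P = NP, Corollaries 1(b) and 2 cover every tractable choice of bounded dimensions. There are no side constraints in this section.

### 4.1. Comparison with Algorithm A1

We consider Algorithm A1 as stated in §3.1.3 of Lunday et al., without range reduction, and use three of its properties.

- Its relaxation minimizes $\sum_te^{z_t}$, where $z_t$ now represents $\ln f_t$. The feasible set is a polyhedron that contains the lifted image of every feasible allocation in the node.
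- It branches by splitting one probability interval into two.
- It fathoms a node only if the bound is at least $1-\epsilon$ times the incumbent value.

**PROPOSITION 3.** *For each integer $m\ge1$, there is an instance with $|N|=100m$, $|I|=|J|=|S|=|R|=1$, and $\Lambda=4$ on which Algorithm A1 creates at least $2^m$ nodes for every $\epsilon\le0.1$.*

**PROOF.** Fix all probabilities $p^M$ and $p^O$ at $1/2$ through their bounds. Take $w_t=4$, $v_t=0$, and zero costs. Let $p_n^A=\sigma(-x_n)$ with $0\le x_n\le4$, and let the supply be $200m$. The risk is $\sum_n\sigma(-x_n)$. Because $\sigma(-x)$ is convex and decreasing for $x\ge0$,
$$\nu=100m\,\sigma(-2)>11.9m.$$

Consider a node of depth at most $m$. Choose $m$ targets that include all those branched on, and give them any amounts allowed by the node. Give zero to $m$ other targets. Split the remaining $98m$ targets into two halves, and give 4 to each target in one half and zero to each in the other. This allocation is feasible for the node, and so is the one with the halves exchanged.

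The midpoint of their lifted images is feasible for the relaxation. Its value is at most
$$2m\cdot\tfrac12+98m\sqrt{\sigma(0)\sigma(-4)}<m+98m(0.095)=10.31m<0.9\nu.$$
Hence no node of depth at most $m$ is fathomed, and the tree contains a complete binary tree of depth $m$. $\square$

### 4.2. Hardness of Approximation

Seven of our eight reductions use the following *gap problem*. We are given a finite set $V$, integers $B\ge1$ and $\kappa\ge0$, and a set of items. Each item has a nonempty list of linear forms on $\mathbb R^V$ with coefficients in $\{0,1\}$. Let $\Delta=\{g\ge0:\sum_vg_v\le B\}$.

A point $g$ *covers* an item if all its forms are at least 1. It *exposes* the item if some form is at most $B/(B+1)$. We must distinguish two cases:

- **Yes:** some $g\in\Delta$ covers all but at most $\kappa$ items.
- **No:** every $g\in\Delta$ exposes at least $\kappa+1$ items.

We use the NP-completeness of CLIQUE, VERTEX COVER, and 3SAT (Karp 1972).

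**LEMMA 3.** *The gap problem is NP-hard (a) when every form is a single coordinate, and (b) when every item has a single form.*

**PROOF.** For (a), take a graph $(V,E)$ and a clique size $B\ge2$, with $|E|\ge\binom B2$. Each edge $\{v,v'\}$ is an item with forms $g_v$ and $g_{v'}$. Let $\kappa=|E|-\binom B2$. The indicator vector of a $B$-clique covers all but $\kappa$ items. Conversely, any $g\in\Delta$ has at most $B$ coordinates above $B/(B+1)$. If there is no $B$-clique, these vertices span fewer than $\binom B2$ edges, and all other edges are exposed.

For (b), take a graph $(V,E)$ and a cover size $1\le B\le|V|$. Create one item with form $g_v$ for each vertex, and $|V|$ items with form $g_v+g_{v'}$ for each edge. Let $\kappa=|V|-B$. The indicator vector of a vertex cover of size $B$ covers all but $\kappa$ items.

Conversely, suppose that $g\in\Delta$ exposes at most $\kappa$ items. No edge item is exposed, because $\kappa<|V|$. Also, some set $W$ of $B$ vertices has $g_v>B/(B+1)$ throughout. The coordinates outside $W$ sum to less than $B-B^2/(B+1)=B/(B+1)$, so an edge that misses $W$ would be exposed. Hence $W$ is a vertex cover. $\square$

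**PROPOSITION 4.** *Fix $\alpha\in(0,1)$ and one of the pairs*
$$\{I,N\},\ \{I,J\},\ \{N,J\},\ \{I,R\},\ \{N,R\},\ \{I,S\},\ \{J,S\},\ \{N,S\}.$$
*It is NP-hard to find a feasible allocation with risk at most $2^{L^{1-\alpha}}\nu$, even without side constraints and when the three sets outside the pair are singletons.*

**PROOF.** For $\eta\in(0,1/2]$ and a positive integer $M$, both chosen below, define the logit response
$$\phi(z)=\sigma\big(M(1-\eta-z)/\eta\big).$$
Then $\phi(z)\le e^{-M}$ for $z\ge1$, and $\phi(z)\ge1/2$ for $z\le1-\eta$.

We say that a quantity $z$ *enters a probability* if that probability equals $\phi(z)$. It *enters the loss* if $v_t=Mz$. All other probabilities equal $1/2$, and all other forms $v_t$ vanish. The bounds $\underline u_k$ are chosen low enough to be implied by (2). Variables not mentioned below have no effect on the risk. We construct instances such that

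$$\text{Yes}\ \Rightarrow\ \nu\le|T|e^{-M},\qquad\qquad\text{No}\ \Rightarrow\ \nu\ge\tfrac18e^{-M(1-\eta)}. \tag{10}$$

*The first seven pairs.* Start from Lemma 3 and put $\eta=1/(2(\kappa+1)(B+1))$. Each item $e$ becomes a block that receives an amount $\omega_e$ of one designated resource. In case (a), $g_v$ is the single variable of block $v$. In case (b), $g_v$ is the amount of resource $v$ in the single outcome block or the single target block. Table 1 specifies the roles.

**Table 1. Embedding the Gap Problem in NETO**

| Pair | Case | Items | Set indexed by $V$ | $\omega_e$ enters | The form in $g$ enters |
|---|---|---|---|---|---|
| $\{I,N\}$ | (a) | $I$ | $N$ | $p^M$ | $p^A$ |
| $\{I,J\}$ | (a) | $I$ | $J$ | $p^M$ | loss |
| $\{N,J\}$ | (a) | $N$ | $J$ | $p^A$ | loss |
| $\{I,R\}$ | (b) | $I$ | $R$ | $p^M$ | loss |
| $\{N,R\}$ | (b) | $N$ | $R$ | $p^A$ | loss |
| $\{I,S\}$ | (b) | $I$ | $S$ without the designated resource | $p^M$ | $p^A$ |
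| $\{J,S\}$ | (b) | $J$ | $S$ | loss | $p^O$ |

There is one scenario with $w_t=1$ for each item and each of its forms. This is automatic in case (b). For $\{I,N\}$ and $\{N,J\}$, it is arranged through the sets $I_n$ and $J_n$. For $\{I,J\}$, every pair $(e,v)$ is a scenario, so we give the nonincident pairs weight $3^{-M}$.

The designated resource has supply $\kappa$ and cost zero. Every other resource has supply $B$, each $g_v$ has unit cost, and the budget is $B$. Thus (2) amounts to $g\in\Delta$ and $\sum_e\omega_e\le\kappa$.

The pair $\{I,N\}$ needs an adjustment, because $\omega$ and $g$ draw on the same resource. There, let target $v$ receive the amount $g_v/(2B)$ at a cost of $2B$ per unit. Keep the cost of $\omega$ at zero, and set the supply to $\kappa+1/2$.

In all seven constructions, therefore, $g\in\Delta$ and $\sum_e\omega_e\le\kappa$ suffice for feasibility. Conversely, every feasible allocation has $g\in\Delta$ and $\sum_e\omega_e\le\kappa+1/2$.

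In the Yes case, set $\omega_e=1$ for the uncovered items and $\omega_e=0$ otherwise. Every scenario then contributes at most $e^{-M}$. In the No case, any feasible allocation exposes at least $\kappa+1$ items. One of them has
$$\omega_e\le\frac{\kappa+1/2}{\kappa+1}\le1-\eta,$$
and it has a form of value at most $B/(B+1)\le1-\eta$. In the corresponding scenario, all three probabilities are at least $1/2$ and the loss is at least $e^{-M(1-\eta)}$. This proves (10).

*The pair $\{N,S\}$.* Take a 3SAT formula with $m\ge1$ clauses, and put $\eta=1/(3m+1)$. Each literal is a countermeasure resource with supply 1 and cost zero. There is one target for each Boolean variable and one for each clause, all with $w_t=1$. At a variable target, the amounts of its two literals enter $p^A$ and $p^O$, respectively. At a clause target, $m$ times the total amount of its literals enters $p^A$.

Given a satisfying assignment, give each variable target the whole supply of its false literal. Give each clause target $1/m$ of one of its true literals. This allocation is feasible, and every scenario contributes at most $e^{-M}$.

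Conversely, suppose that a feasible allocation has risk below $1/8$. Then each variable target receives more than $1-\eta$ of at least one of its literals. Declare one such literal false and its complement true. Less than $\eta$ of each false literal is left for the clauses. A clause with only false literals would thus have argument less than $3m\eta=1-\eta$, and would contribute at least $1/8$. Hence the formula is satisfiable, which proves (10).

*Choice of $M$.* Let $n_0\ge2$ be the size of the graph or formula. There is a constant $c_0$, independent of $M$, such that $|T|\le n_0^{c_0}$, $1/\eta\le n_0^{c_0}$, and $L\le Mn_0^{c_0}$. Choose $M=n_0^{c_1}$, where the integer constant $c_1$ satisfies $c_1-c_0>(1-\alpha)(c_1+c_0)$. The construction takes polynomial time.

For all large $n_0$, the ratio of the two bounds in (10) satisfies
$$\frac{e^{\eta M}}{8|T|}>4\cdot2^{L^{1-\alpha}}.$$
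The risk of a feasible rational allocation can be evaluated within a factor 2 in polynomial time. An allocation of the stated quality would therefore distinguish Yes from No. $\square$

**COROLLARY 3.** *Let $\mathcal U\subseteq\{I,N,J,S,R\}$. Consider problem NETO without side constraints, where the sets in $\mathcal U$ are unrestricted and the sizes of the others are bounded by fixed positive constants. If $\mathcal U$ is contained in one of*
$$\{I\},\qquad\{N\},\qquad\{J,R\},\qquad\{S,R\},$$
*then there is an FPTAS. Otherwise, approximation within $2^{L^{1-\alpha}}$ is NP-hard for every fixed $\alpha\in(0,1)$.*

**PROOF.** Corollaries 1(b) and 2 give the schemes. Any other $\mathcal U$ either contains $I$ or $N$ together with a second set, or contains both $J$ and $S$. It therefore contains a pair listed in Proposition 4. $\square$

**REMARK 2.** The exponential time hypothesis implies that 3SAT cannot be solved in time subexponential in the number of variables plus clauses (Impagliazzo et al. 2001). In our last construction, both $|K|$ and $\mu$ are linear in that number. Under this hypothesis, no algorithm finds an $\epsilon$-solution in time $2^{o(|K|)}L^{O(1)}$ or $2^{o(\mu)}L^{O(1)}$, even for $\epsilon=1$. For fixed $\epsilon$, the exponents in (9) are thus of the best possible order.

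## 5. Discussion and Recommendations

We have strengthened the convergence result for the nested event tree model to an explicit node bound, and have classified the model without side constraints by its five dimensions. In that model, any one dimension can grow while a relative error guarantee remains computable in polynomial time. Unless P = NP, two can grow together only if they are the consequence-related resources and either the outcomes or the countermeasure resources. Outside these cases, bounded total baseline probability (Corollary 1(c)) or bounded treewidth with few resource types (Proposition 2) still gives an approximation scheme.

These are worst-case results, and we report no computational tests. The polynomial in Proposition 2 has high degree, so an implementation would need to prune dominated states. Proposition 3 does not address the version of Algorithm A1 that uses range reduction.

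For future research, it would be useful to determine the best dependence on $\epsilon$ in Proposition 1. In addition, our hard instances use baseline probabilities very close to 1. The exact approximability of the hard classes remains open when all baseline probabilities are at most a constant such as $1/2$.
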